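# Directional Convergence Theorems for Halpern-Type Sequences and Trajectories of Monotone Mappings

Claude

*Autonomous unpublished manuscript*

We compare the Halpern-type sequence generated by an $\alpha$-inverse-strongly-monotone mapping in a Hilbert space with the trajectory of the associated evolution equation, when the variational inequality has no solution. Suppose that the anchoring weights decrease to zero and that the step sizes lie in a compact subset of $(0,2\alpha]$. We prove that if the sequence, the trajectory or the resolvent curve tends to infinity with a limit direction, then all three do so with the same direction. The proof gives cube-root estimates, whose exponent is optimal for the trajectory and the resolvent curve in infinite dimensions. As an application, we show that the iterates of a fixed point free nonexpansive self-mapping of a closed convex subset of a Euclidean space converge cosmically if the mapping is semialgebraic or, more generally, definable in an o-minimal structure.

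*Keywords:* Inverse-strongly-monotone mapping, maximal monotone mapping, Halpern iteration, resolvent, cosmic convergence, o-minimal structure

*2020 Mathematics Subject Classification:* Primary 47H05, 47J25, 47H20

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly-monotone* when $\langle v-w,Av-Aw\rangle\ge\alpha\|Av-Aw\|^2$ for $v,w\in C$. If $N_C$ is the normal cone mapping of $C$, then $T=A+N_C$ is maximal monotone [16], and its zeros form the solution set $VI(C,A)$ of the variational inequality for $A$. A point $x\in C$ generates the Halpern-type sequence [9]

$$x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)P_C(x_n-\lambda_nAx_n), \tag{1}$$

where $P_C$ is the metric projection, and the *trajectory* $u$ given by

$$u'(t)+Tu(t)\ni0,\qquad u(0)=x. \tag{2}$$

Under suitable conditions on the parameters, Iiduka and Takahashi [10] proved that $x_n\to P_{VI(C,A)}x$ if $VI(C,A)\neq\emptyset$. They closed their paper by asking how $\{x_n\}$ and $\{u(t)\}$ are related.

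When solutions exist, the two limits can differ. For example, let $C=\mathbf R^2$, let $x=(1,0)$ and let $A$ be the gradient of $\frac12\max\{\xi_1,0\}^2+\frac12\max\{\xi_1+\xi_2,0\}^2$. Then $P_{VI(C,A)}x=0$, whereas the second coordinate of $u(t)$ is negative and nonincreasing for $t>0$.

We ask the question in the opposite case: *if there is no solution, do the sequence and the trajectory go to the same point at infinity?* Escape at linear speed is understood; see [13], [15] and, for Halpern's iteration, [12]. These results give no direction when $0$ lies in the closure of the range of $T$, and a limit direction need not exist [17]. The closest result we know is that of Ji, Dudík, Schapire and Telgarsky [11], which compares gradient descent with the regularization path.

In this paper, we give an affirmative answer for nonincreasing $\alpha_n\to0$ and $\lambda_n\in[a,2\alpha]$ with $a>0$. If either the sequence or the trajectory tends to infinity with a limit direction, then so does the other, with the same direction, and one scalar function determines the growth of both. We then apply this theorem to power laws of growth and to definable mappings.

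## 2. Preliminaries

Let $e\in H$ be a unit vector and let $v=\{v(s)\}$ be a sequence or a curve in $H$. If $\|v(s)\|\to\infty$ as $s\to\infty$, we put

$$\Delta_e(v)=\limsup_{s\to\infty}\Big\|\frac{v(s)}{\|v(s)\|}-e\Big\|,$$

and otherwise we put $\Delta_e(v)=2$. We say that $v$ *converges in direction*, or *cosmically*, to $e$ if $\Delta_e(v)=0$. Bounded perturbations of $v$ do not change $\Delta_e(v)$. We shall use the inequality $\|w/\|w\|-e\|\le2\|w-e\|$ for $w\ne0$.

Let $T$ be any maximal monotone mapping, with domain $D(T)$, graph $G(T)$ and nonexpansive resolvents $J_r=(I+rT)^{-1}$. Fix $x\in D(T)$ and put $M=\min\{\|g\|:g\in Tx\}$. The following facts can be found in [1], [5] and [14]. Problem (2) has a unique Lipschitz continuous solution, which depends nonexpansively on $x$, and $u(t)=\lim_{N\to\infty}J_{t/N}^Nx$. The *resolvent curve* $Jx=\{J_rx\}_{r>0}$ is continuous, and $\|J_rx-x\|\le rM$. If $T^{-1}0=\emptyset$, then $\|J_rx\|\to\infty$.

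In this section and in Lemmas 3.1 and 3.2, we assume $T^{-1}0=\emptyset$. Put $y_r=J_rx-x$. For $s<r$, monotonicity gives

$$\Big(\frac1s+\frac1r\Big)\langle y_s,y_r\rangle\ge\frac{\|y_s\|^2}{s}+\frac{\|y_r\|^2}{r},$$

and hence $(\|y_r\|-\|y_s\|)(\|y_s\|/s-\|y_r\|/r)\ge0$. Thus $\|y_r\|$ is nondecreasing and $\|y_r\|/r$ is nonincreasing. The displayed inequality also shows that $\|y_r\|=\|y_s\|$ implies $y_r=y_s$.

For $R>0$, let $r(R)$ be the least $r$ with $\|y_r\|=R$, and define

$$y(R)=y_{r(R)},\qquad \psi(R)=R/r(R).$$

For $R\le0$, put $\psi(R)=M$. Then $\psi$ is nonincreasing, $0<\psi\le M$, and

$$-\psi(R)\,y(R)/R\in T(x+y(R)). \tag{3}$$

We also have $\Delta_e(Jx)=\limsup_{R\to\infty}\|y(R)/R-e\|$. The scalar counterparts $\rho(t)$ and $\rho_n$ of (2) and (1) are defined by

$$\int_0^{\rho(t)}\frac{dR}{\psi(R)}=t;\qquad \rho_1=0,\quad\rho_{n+1}=(1-\alpha_n)(\rho_n+\lambda_n\psi(\rho_n)). \tag{4}$$

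Clearly $\rho(t)\to\infty$.

Given $\alpha_n\in[0,1)$ and $\lambda_n>0$, we call $\{x_n\}$ *admissible* if $x_1=x$ and $x_{n+1}=\alpha_nx+(1-\alpha_n)w_n$, where

$$\|w_n-z\|^2+2\lambda_n\langle g,w_n-z\rangle\le\|x_n-z\|^2\quad\text{for all }(z,g)\in G(T). \tag{5}$$

By monotonicity, (5) holds for $w_n=J_{\lambda_n}x_n$.

**Lemma 2.1.** *If $T=A+N_C$ with $A$ $\alpha$-inverse-strongly-monotone and $0<\lambda_n\le2\alpha$, then the sequence (1) is admissible.*

**Proof.** Write $v=x_n$, $\lambda=\lambda_n$ and $w=P_C(v-\lambda Av)$. For $(z,g)\in G(T)$, we have $\langle v-\lambda Av-w,w-z\rangle\ge0$ and $\langle Az-g,w-z\rangle\ge0$. Moreover,

$$\langle Av-Az,w-z\rangle\ge\alpha\|Av-Az\|^2-\|Av-Az\|\|v-w\|\ge-\frac{\|v-w\|^2}{4\alpha}.$$

Combining these inequalities, we get

$$\begin{aligned}\|v-z\|^2-\|w-z\|^2&=\|v-w\|^2+2\langle v-w,w-z\rangle\\&\ge2\lambda\langle g,w-z\rangle+\Big(1-\frac{\lambda}{2\alpha}\Big)\|v-w\|^2.\qquad\square\end{aligned}$$

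**Lemma 2.2.** *Let $\{\alpha_n\}\subset[0,1)$ be nonincreasing with $\alpha_n\to0$, let $0<a\le\lambda_n\le b$ and put $K=b/a$. Then $\rho_n\to\infty$ and*

$$\max_{j\le n}\rho_j\le K\rho_n+(K+1)bM. \tag{6}$$

*If $\alpha_n=0$ and $\lambda_n=\lambda$ for all $n$, then*

$$\rho(n\lambda)\le\rho_{n+1}\le\rho(n\lambda)+\lambda M. \tag{7}$$

**Proof.** Let $n\ge2$, choose $j<n$ with $\rho_j<\rho_{j+1}=\max_{i\le n}\rho_i$ and put $\ell=\rho_j/K$. Since $\alpha_j\rho_j\le(1-\alpha_j)b\psi(\rho_j)$, we have

$$\alpha_i\ell\le(1-\alpha_i)\lambda_i\psi(\ell)\le bM\quad\text{for } i\ge j.$$

For such $i$, the inequality $\rho_i\le\ell$ implies $\rho_{i+1}\ge\rho_i$, and $\rho_i>\ell$ implies $\rho_{i+1}\ge\ell-bM$. Hence $\rho_n\ge\ell-bM$. Together with $\rho_{j+1}\le\rho_j+bM$, this gives (6).

If $\rho_n\le L$ for all $n$, then $\liminf(\rho_{n+1}-\rho_n)\ge a\psi(L)>0$, which is impossible. Thus $\{\rho_n\}$ is unbounded, and (6) yields $\rho_n\to\infty$.

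In the last case, the integral of $1/\psi$ is at least $\lambda$ over $[\rho_i,\rho_{i+1}]$ and at most $\lambda$ over $[\rho_i-\lambda M,\rho_{i+1}-\lambda M]$. Summing over $i\le n$ proves (7). $\square$

## 3. Directional Convergence Theorems

The main theorem rests on two lemmas. The first says that if the resolvent curve stays near a ray, then admissible sequences follow the scalar model along that ray. Since the curve may oscillate rapidly, we compare the sequence with a point moving on an inscribed polygon.

**Lemma 3.1.** *Let $\{x_n\}$ be admissible, with $\{\alpha_n\}$ nonincreasing and $0<a\le\lambda_n\le b$, and put $K=b/a$. Suppose that a unit vector $e$ and numbers $0<\varepsilon\le1$ and $L>0$ satisfy $bM\le\varepsilon^2L$ and*

$$\|y(R)-Re\|\le\varepsilon^3L\quad\text{for }0<R\le4L. \tag{8}$$

*If $\rho_1,\dots,\rho_N\le L$, then $\|x_N-x-\rho_Ne\|\le16K\varepsilon L$.*

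**Proof.** By translation, we may assume $x=0$. Put $\delta=\varepsilon^2L$. For $k=0,1,\ldots$, let

$$R_k=(k+1)\delta,\quad z_k=y(R_k),\quad\psi_k=\psi(R_k),\quad g_k=\psi_kz_k/R_k.$$

Let $Z$, $\varphi$ and $F$ be the functions on $[0,\infty)$ which are affine on each interval $[k\delta,(k+1)\delta]$ and take the values $z_k$, $\psi_k$ and $g_k$, respectively, at $k\delta$. Then $\varphi$ is nonincreasing and

$$\psi(s+2\delta)\le\varphi(s)\le\psi(s).$$

Since $\lambda_nM\le\delta$, each function $s\mapsto s+\lambda_n\varphi(s)$ is nondecreasing. Define

$$s_1=0,\qquad h_n=\lambda_n\varphi(s_n)\le\delta,\qquad s_{n+1}=(1-\alpha_n)(s_n+h_n).$$

We first compare $s_n$ with $\rho_n$. The number $h_n-\lambda_n\psi(\rho_n)$ lies in $[-\delta,\delta]$. It is nonpositive if $s_n\ge\rho_n$, and nonnegative if $s_n\le\rho_n-2\delta$. By induction,

$$-3\delta\le s_n-\rho_n\le\delta. \tag{9}$$

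Next we show that

$$|s_{n+1}-s_n|\le Kh_n. \tag{10}$$

Since $s_{n+1}-s_n=(1-\alpha_n)h_n-\alpha_ns_n$, it suffices to prove $\alpha_ns_n\le Kh_n$. This is clear for $n=1$. For $n\ge2$, choose $j<n$ with $s_j<s_{j+1}=\max_{i\le n}s_i$. Then

$$s_{j+1}=(1-\alpha_j)(s_j+\lambda_j\varphi(s_j))\le(1-\alpha_j)(s_{j+1}+\lambda_j\varphi(s_{j+1})).$$

Hence $\alpha_ns_n\le\alpha_js_{j+1}\le b\varphi(s_{j+1})\le b\varphi(s_n)\le Kh_n$, as required.

By (9), the points $s_1,\dots,s_N$ lie in $[0,L+\delta]$. On this interval, the interpolation uses only radii $R_k\le L+3\delta\le4L$. Put $\omega(s)=Z(s)-se$. For $s,s'\in[0,L+\delta]$, (8) gives

$$\|\omega(s)\|\le2\delta,\quad\|\omega(s)-\omega(s')\|\le2\varepsilon|s-s'|,\quad\|F(s)-\varphi(s)e\|\le\varepsilon\varphi(s). \tag{11}$$

We also have $\|F(s)\|\le\varphi(s)$, and $\|z_{k+1}-z_k\|\le3\delta$ for the nodes involved.

Put $E_n=\|x_n-Z(s_n)\|$. Let $n<N$ and $s_n\in[k\delta,(k+1)\delta]$. For $i=k,k+1$, (3) and (5) yield

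$$\|w_n-z_i\|^2-\|x_n-z_i\|^2\le2\lambda_n\langle g_i,w_n-Z(s_n)\rangle+6\delta\lambda_n\psi_i.$$

The left side is an affine function of $z_i$. Averaging with the interpolation weights, we get

$$\|w_n-Z(s_n)\|^2-E_n^2\le2\lambda_n\langle F(s_n),w_n-Z(s_n)\rangle+6\delta h_n.$$

Since $\lambda_n^2\|F(s_n)\|^2\le\delta h_n$, the vector $v_n=w_n-Z(s_n)-\lambda_nF(s_n)$ satisfies $\|v_n\|^2\le E_n^2+7\delta h_n$. Now

$$\begin{aligned}x_{n+1}-Z(s_{n+1})={}&(1-\alpha_n)\big\{v_n+\lambda_n(F(s_n)-\varphi(s_n)e)+\omega(s_n)-\omega(s_{n+1})\big\}\\&-\alpha_n\omega(s_{n+1}).\end{aligned}$$

From (10) and (11), it follows that

$$E_{n+1}\le(1-\alpha_n)\Big\{\sqrt{E_n^2+7\delta h_n}+3K\varepsilon h_n\Big\}+2\alpha_n\delta.$$

Consider the concave increasing function $B(s)=\sqrt{4\delta^2+7\delta s}+3K\varepsilon s$. We have $E_1=\delta\le B(0)$. If $E_n\le B(s_n)$, then the triangle inequality in $\mathbf R^2$ bounds the last expression in braces by $B(s_n+h_n)$. Therefore

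$$E_{n+1}\le(1-\alpha_n)B(s_n+h_n)+\alpha_nB(0)\le B(s_{n+1}).$$

Thus $E_N\le B(2L)$. Using (9) and (11), we conclude that

$$\|x_N-\rho_Ne\|\le B(2L)+5\delta\le(\sqrt{18}+6K+5)\varepsilon L\le16K\varepsilon L.\qquad\square$$

The second lemma goes in the opposite direction and needs no monotonicity of $\{\alpha_n\}$.

**Lemma 3.2.** *Let $v$ be the trajectory (2) or an admissible sequence with $b=\sup_n\lambda_n<\infty$. Then $\Delta_e(Jx)\le6\Delta_e(v)^{1/3}$ for every unit vector $e$.*

**Proof.** Assume $x=0$ and put $\Delta=\Delta_e(v)$. The assertion is trivial if $\Delta\ge1/16$. Otherwise, take $\nu>\Delta$ and $\sigma$ with $16\nu<\sigma^3<1$. We show that $\|y(R)/R-e\|<\sigma+\nu$ for all large $R$. This gives $\Delta_e(Jx)\le(16\Delta)^{1/3}+\Delta\le6\Delta^{1/3}$.

Suppose instead that $\|y(R)/R-e\|\ge\sigma+\nu$ along a sequence $R\to\infty$. Write $y=y(R)$ and $\kappa=\sigma^2/2$.

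First let $v=\{x_n\}$. Taking $z=0$ and $\|g\|=M$ in (5), we obtain

$$\|x_{j+1}\|\le\|w_j\|\le\|x_j\|+2bM.$$

Let $n$ be the first index with $\|x_n\|>R-2bM$, and let $m$ be the last index before $n$ with $\|x_m\|\le(1-\kappa)R$. As $R\to\infty$, we have $\|x_n\|/R\to1$, $\|x_m\|/R\to1-\kappa$ and $m\to\infty$. Put $e_j=x_j/\|x_j\|$ and $d_j=\|e_j-y/R\|$. For large $R$ and all $j\ge m$, we have $\|e_j-e\|\le\nu$, and hence $d_j\ge\sigma$.

Let $m\le j<n$. Since $\|w_j\|\le R$, we have $\langle y,w_j-y\rangle\le0$. Thus (3) and (5) give $\|w_j-y\|\le\|x_j-y\|$. The points $x_{j+1}$ and $w_j$ lie on the ray spanned by $e_{j+1}$, and

$$\langle e_{j+1},y\rangle=(1-d_{j+1}^2/2)R\le(1-\kappa)R\le\|x_{j+1}\|\le\|w_j\|.$$

Hence $\|x_{j+1}-y\|\le\|w_j-y\|$. It follows that $\|x_n-y\|\le\|x_m-y\|$, so

$$d_n\le\|(1-\kappa)e_m-y/R\|+o(1).$$

On the other hand,

$$\|(1-\kappa)e_m-y/R\|^2=\kappa^2+(1-\kappa)d_m^2\le(1-\kappa/2)d_m^2\le(1-\kappa/4)^2d_m^2.$$

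Therefore $2\nu\ge d_m-d_n\ge\sigma^3/8-o(1)$, contrary to the choice of $\sigma$.

Now let $v=u$. As long as $\|u(t)\|\le R$, monotonicity and (3) give, almost everywhere,

$$\frac12\frac{d}{dt}\|u(t)-y\|^2\le\frac{\psi(R)}R\langle y,u(t)-y\rangle\le0.$$

Replace $x_m$ and $x_n$ by the first points of the trajectory with norms $(1-\kappa)R$ and $R$. The same computation gives a contradiction. $\square$

We can now compare the trajectory with the resolvent curve.

**Theorem 3.3.** *Let $T$ be a maximal monotone mapping in a real Hilbert space with $T^{-1}0=\emptyset$, let $x\in D(T)$ and let $u$ solve (2). Then, for every unit vector $e$,*

$$\Delta_e(Jx)\le6\,\Delta_e(u)^{1/3}\quad\text{and}\quad\Delta_e(u)\le51\,\Delta_e(Jx)^{1/3}.$$

*If these quantities vanish, then $u(t)/\rho(t)\to e$, where $\rho$ is given by (4).*

**Proof.** The first inequality is Lemma 3.2. Let $\varepsilon>(4\Delta_e(Jx))^{1/3}$, and suppose first that $16\varepsilon<1$. Then (8) holds for all large $L$. Fix a large $t$ and put $L=\rho(t)+1$. For large $N$, (7) allows us to apply Lemma 3.1 with $\alpha_n=0$, $\lambda_n=a=b=t/N$ and $w_n=J_{t/N}x_n$. This gives

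$$\|J_{t/N}^Nx-x-\rho_{N+1}e\|\le16\varepsilon L.$$

Letting $N\to\infty$ and then $t\to\infty$, we obtain

$$\limsup_{t\to\infty}\|u(t)/\rho(t)-e\|\le16\varepsilon<1.$$

Hence $\|u(t)\|\to\infty$ and $\Delta_e(u)\le32\varepsilon$. The latter bound is trivial if $16\varepsilon\ge1$. Since $32\cdot4^{1/3}<51$, the second inequality follows. If $\Delta_e(Jx)=0$, we may let $\varepsilon\to0$ in the last display. $\square$

The following is our main theorem.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:C\to H$ be $\alpha$-inverse-strongly-monotone with $VI(C,A)=\emptyset$. Put $T=A+N_C$. For $x\in C$, let $\{x_n\}$ and $u$ be given by (1) and (2), where $\{\alpha_n\}\subset[0,1)$ is nonincreasing, $\alpha_n\to0$ and $0<a\le\lambda_n\le b\le2\alpha$. Then, for every unit vector $e$,*

$$\Delta_e(Jx)\le6\,\Delta_e(\{x_n\})^{1/3}\quad\text{and}\quad\Delta_e(\{x_n\})\le51(b/a)^2\,\Delta_e(Jx)^{1/3},$$

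*and the following are equivalent:*

(i) *$\{x_n\}$ converges in direction to $e$;*

(ii) *$\{u(t)\}$ converges in direction to $e$;*

(iii) *$\{J_rx\}$ converges in direction to $e$.*

*These conditions do not depend on $x$. When they hold, $x_n/\rho_n\to e$, $u(t)/\rho(t)\to e$ and*

$$\|x_n-u(t_n)\|=o(\|x_n\|),\quad\text{where }\ t_n=\int_0^{\rho_n}\frac{dR}{\psi(R)}.$$

**Proof.** By Lemma 2.1, the sequence is admissible, so Lemma 3.2 gives the first inequality.

Put $K=b/a$ and let $\varepsilon>(4\Delta_e(Jx))^{1/3}$. If $16K^2\varepsilon<1$, then Lemma 3.1 applies for all large $n$ with $L=\max_{j\le n}\rho_j$. By Lemma 2.2,

$$\limsup_{n\to\infty}\|x_n/\rho_n-e\|\le16K^2\varepsilon<1.$$

Hence $\Delta_e(\{x_n\})\le32K^2\varepsilon$, and this bound is trivial if $16K^2\varepsilon\ge1$. This proves the second inequality and shows that (iii) implies $x_n/\rho_n\to e$.

The equivalence and the remaining limits now follow from Theorem 3.3 and $\rho(t_n)=\rho_n$. Finally, (iii) does not depend on $x$ because each $J_r$ is nonexpansive. $\square$

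**Remark.** The choice $\alpha_n\equiv0$ is allowed. If, in addition, $C=H=\mathbf R^d$ and $A=\nabla f$, then (1) is gradient descent and $Jx$ is the regularization path. In that setting, Ji, Dudík, Schapire and Telgarsky [11] proved (i) $\Rightarrow$ (iii), and they proved the converse for empirical risks of linear predictors with convex strictly decreasing losses. For general smooth convex $f$, Wu, Bartlett, Telgarsky and Yu [18] bounded the angle between the two paths by $\pi/4$. Theorem 3.4 requires neither a potential nor finite dimension.

Both exponents in Theorem 3.3 are optimal.

**Theorem 3.5.** *Let $H=\mathbf Re\oplus L^2(\mathbf R)$ with $\|e\|=1$. For sufficiently small $\varepsilon>0$, let $(p,q)$ be either $(\varepsilon,200\varepsilon^3)$ or $(200\varepsilon^3,\varepsilon)$. Then there is a $1$-inverse-strongly-monotone mapping $A:H\to H$ without zeros whose trajectories and resolvent curves satisfy*

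$$\Delta_e(u)=(1+o(1))\,p\quad\text{and}\quad\Delta_e(Jx)=(1+o(1))\,q\quad\text{as }\varepsilon\to0.$$

**Proof.** Define $f(s)\in L^2(\mathbf R)$ by $f(s)(\xi)=(2/\pi)^{1/4}\exp(-(\xi-s)^2)$. Then $\langle f(s),f(t)\rangle=k(t-s)$, where $k(\tau)=\exp(-\tau^2/2)$. The function $k$ and its first three derivatives are bounded by $2$ in absolute value, and $\|f(s)\|=\|f'(s)\|=1$. Put $\delta=50\varepsilon^2$ and $c=1-2\varepsilon^2$, so that $pq/\delta=4\varepsilon^2$. For $s\in\mathbf R$, let

$$\begin{aligned}V_1(s)&=\exp(\delta s)(e+pf(s)),&W_1(s)&=e+pf(s)+(p/\delta)f'(s),\\V_2(s)&=\exp(\delta s)W_2(s),&W_2(s)&=ce+qf'(s).\end{aligned}$$

We claim that, for large $N$, the pairs $(V_i(s),-\exp(-Ns)W_i(s))$, with $i=1,2$ and $s\in\mathbf R$, form a monotone set. Define

$$P_{ij}(\tau)=\langle W_i(0),V_j(\tau)-V_i(0)\rangle,\qquad Q_{ij}(\tau)=\langle W_j(\tau),V_j(\tau)-V_i(0)\rangle.$$

Since translations of $L^2(\mathbf R)$ are unitary, it suffices to prove

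$$Q_{ij}(\tau)\le\exp(N\tau)P_{ij}(\tau)\quad\text{for }\tau\ge0. \tag{12}$$

For $(i,j)=(1,1),(1,2),(2,1),(2,2)$, the function $\exp(-\delta\tau)\langle W_i(0),V_j(\tau)\rangle$ equals, respectively,

$$1+p^2k-(p^2/\delta)k',\qquad c+pqk'-4\varepsilon^2k'',\qquad c-pqk',\qquad c^2-q^2k''.$$

Discard the term $-(p^2/\delta)k'$, which is nonnegative for $\tau\ge0$ and vanishes at $0$. For small $\varepsilon$, each of the four resulting functions is at least $3/4$ and has derivative at most $\delta/4$ in absolute value. Hence

$$P_{ij}(\tau)\ge P_{ij}(0)+\tfrac12(\exp(\delta\tau)-1).$$

Here $P_{11}(0)=P_{22}(0)=0$, $P_{12}(0)=2\varepsilon^2-p^2>0$ and $P_{21}(0)=2\varepsilon^2c-q^2>0$.

If $i\ne j$, then $Q_{ij}(0)=-P_{ji}(0)<0$, so $Q_{ij}$ is negative near $0$. If $i=j$, then $Q_{ii}-P_{ii}=O(\tau^2)$, so $Q_{ii}/P_{ii}\le1+O(\tau)$ as $\tau\downarrow0$. Since $Q_{ij}=O(\exp(\delta\tau))$, every ratio $Q_{ij}/P_{ij}$ is bounded on $[\tau_0,\infty)$ for each $\tau_0>0$. Thus $Q_{ij}\le(1+N\tau)P_{ij}$ for large $N$, which proves (12).

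Let $T$ be a maximal monotone extension of this set. Then $J_r^T0=V_2(s)$ for $r=\exp((N+\delta)s)$. This curve is unbounded, so $T$ has no zero. Put

$$v(t)=V_1(s),\qquad t=\frac{\delta}{N+\delta}\exp((N+\delta)s).$$

Then $v'(t)=\exp(-Ns)W_1(s)\in-Tv(t)$, and $\int_1^\infty\|v''(t)\|\,dt<\infty$.

The mapping $A=I-J_1^T$ is $1$-inverse-strongly-monotone, has no zero and satisfies $A(z+g)=g$ for $(z,g)\in G(T)$. Its resolvent satisfies $J_r^A0=\frac r{r+1}J_{r+1}^T0$. The curve $\tilde v=v-v'$ satisfies $\tilde v'+A\tilde v=-v''$. By monotonicity, every trajectory $u$ of $A$ remains at a bounded distance from $\tilde v$, and hence from $v$, on $[1,\infty)$. Therefore, for $A$,

$$\Delta_e(u)^2=2-\frac2{\sqrt{1+p^2}},\qquad\Delta_e(Jx)^2=2-\frac{2c}{\sqrt{c^2+q^2}}.\qquad\square$$

**Remark.** In this example, $u(t)/\|u(t)\|$ and $J_rx/\|J_rx\|$ converge weakly to the distinct vectors $e/\sqrt{1+p^2}$ and $ce/\sqrt{c^2+q^2}$. Thus the equality of the limit directions does not extend to weak limits.

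## 4. Applications

We first use Theorem 3.4 to convert one power law of growth into another.

**Theorem 4.1.** *Let $C$, $A$, $T$, $x$ and $u$ be as in Theorem 3.4. Let $\{x_n\}$ be given by (1) with $\lambda_n=\lambda\in(0,2\alpha]$ and $\alpha_n=1-(n/(n+1))^\gamma$, where $\gamma\ge0$. For $0<\beta\le1$ and $v\in H\setminus\{0\}$, the following three statements are equivalent:*

$$\frac{J_rx}{r^\beta}\to v,\qquad\frac{u(t)}{t^\beta}\to\beta^{-\beta}v,\qquad\frac{x_n}{n^\beta}\to\Big(\frac\lambda{\beta+\gamma}\Big)^\beta v.$$

*In particular, if they hold and $\alpha_n=1/(n+1)$, then*

$$\Big\|x_n-u\Big(\frac{\beta}{1+\beta}\lambda n\Big)\Big\|=o(\|x_n\|).$$

**Proof.** Each statement implies the equivalent conditions of Theorem 3.4 with $e=v/\|v\|$. So only the scalar asymptotics have to be compared. Put $c=\|v\|$ and $c_1=c(\lambda/(\beta+\gamma))^\beta$. Since $r(R)\le r<r(R+1)$ for $R=\|y_r\|$, the relation $\|J_rx\|\sim cr^\beta$ is equivalent to

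$$r(R)\sim(R/c)^{1/\beta}. \tag{13}$$

We show, for arbitrary $\lambda>0$ and $\gamma\ge0$, that (13) is equivalent to $\rho_n\sim c_1n^\beta$. By (7), the case $\lambda=1$, $\gamma=0$ also settles the assertion for $\rho(t)$.

Assume (13) and put $\tau_n=(\rho_n/c)^{1/\beta}$. Since $\tau_n\to\infty$, (4) gives

$$\tau_{n+1}=(1-\alpha_n)^{1/\beta}\tau_n\Big(1+\frac\lambda{r(\rho_n)}\Big)^{1/\beta}=\Big(\frac n{n+1}\Big)^{\gamma/\beta}\Big(\tau_n+\frac\lambda\beta+o(1)\Big).$$

Multiplying by $(n+1)^{\gamma/\beta}$ and summing, we get $\tau_n\sim\lambda n/(\beta+\gamma)$, that is, $\rho_n\sim c_1n^\beta$.

Conversely, assume $\rho_n\sim c_1n^\beta$. We have $(n+1)^\gamma\rho_{n+1}-n^\gamma\rho_n=\lambda n^\gamma\psi(\rho_n)$. Hence, for $0<p<q$,

$$\lambda\sum_{ps\le n<qs}n^\gamma\psi(\rho_n)\sim c_1(q^{\beta+\gamma}-p^{\beta+\gamma})s^{\beta+\gamma}\quad\text{as }s\to\infty.$$

For large $s$, every $\psi(\rho_n)$ in this sum is at most $\psi(c_1s^\beta)$ if $p>1$, and at least $\psi(c_1s^\beta)$ if $q<1$. Divide by $\sum_{ps\le n<qs}n^\gamma$, let $s\to\infty$, and then let $p,q\to1$ from either side. This gives $\lambda\psi(c_1s^\beta)\sim c_1(\beta+\gamma)s^{\beta-1}$. Thus $r(c_1s^\beta)\sim\lambda s/(\beta+\gamma)$, which is (13). $\square$

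**Remark.** The case $\beta=1$ corresponds to the known results on linear escape [12], [13], [15].

Next, fix an o-minimal expansion of the real field, and call a mapping *definable* if its graph belongs to this structure. Semialgebraic mappings are always definable, and the structure may be chosen to contain $\exp$ and $\log$. We use two standard facts; see [7]. A bounded definable function on a half-line has a limit at infinity. An eventually positive semialgebraic function is asymptotic to $cr^\beta$ as $r\to\infty$, for some $c>0$ and some rational $\beta$.

**Theorem 4.2.** *Let $C\subset\mathbf R^d$ be nonempty, closed and convex, and let $A:C\to\mathbf R^d$ be a definable $\alpha$-inverse-strongly-monotone mapping with $VI(C,A)=\emptyset$. Then there is a unit vector $e$ such that every trajectory (2) of $T=A+N_C$, and every sequence (1) with parameters as in Theorem 3.4, converges in direction to $e$. If $A$ is semialgebraic, then the three statements of Theorem 4.1 hold with a rational $\beta\in(0,1]$ and a vector $v\ne0$, both independent of $x$.*

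**Proof.** The graph of $T$, and hence that of $r\mapsto J_rx$, is described by a first-order formula in terms of the graph of $A$. So the coordinates of $J_rx/\|J_rx\|$ are bounded definable functions for large $r$, and they converge. Thus condition (iii) of Theorem 3.4 holds.

In the semialgebraic case, we also have $\|J_rx\|\sim cr^\beta$ with $\beta$ rational. Since $\|J_rx\|\to\infty$ and $\|J_rx-x\|\le rM$, we have $0<\beta\le1$. Therefore $J_rx/r^\beta\to ce$. This limit is independent of $x$ by nonexpansiveness, and Theorem 4.1 applies. $\square$

**Corollary 4.3.** *Let $C\subset\mathbf R^d$ be nonempty, closed and convex, and let $S:C\to C$ be definable, nonexpansive for the Euclidean norm and without fixed points. Then all orbits $\{S^nx\}$ converge cosmically to the same unit vector. If $S$ is semialgebraic, then there are a rational $\beta\in(0,1]$ and a vector $w\ne0$ such that*

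$$\lim_{n\to\infty}\frac{S^nx}{n^\beta}=w\quad\text{for every }x\in C.$$

**Proof.** The mapping $A=I-S$ is $1/2$-inverse-strongly-monotone, and $VI(C,A)$ is the fixed point set of $S$. For $\alpha_n=0$ and $\lambda_n=1$, (1) becomes $x_{n+1}=Sx_n$. Apply Theorem 4.2, taking $\gamma=0$ in Theorem 4.1. $\square$

**Remark.** Bauschke, Douglas and Moursi [2] conjectured cosmic convergence for fixed point free nonexpansive mappings, and Ryu [17] disproved the conjecture. Corollary 4.3 shows that it holds for definable mappings in every finite dimension. This covers the alternating projection and Douglas–Rachford mappings of two nonempty closed convex semialgebraic sets, whenever these mappings have no fixed point. The idea of studying iterates through a definable curve of regularized fixed points comes from stochastic games, where it gives the linear growth rate; see [3] and [4].

**Corollary 4.4.** *Let $T$ be a definable maximal monotone mapping in $\mathbf R^d$ without zeros. Then all trajectories starting in $D(T)$ converge in direction to the same unit vector. This applies to $T=\partial f$, where $f$ is a definable proper lower semicontinuous convex function without minimizers.*

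**Proof.** As in the proof of Theorem 4.2, the resolvent curves are definable and have a common limit direction. Apply Theorem 3.3. For the last assertion, note that $\partial f$ is maximal monotone and definable. $\square$

**Remark.** The last assertion is the gradient conjecture at infinity for definable convex functions. Unbounded gradient trajectories of smooth semialgebraic functions were treated by Grandjean [8]. For general convex functions the conclusion fails; see [6].

**Note.** Monotonicity of $\{\alpha_n\}$ is not needed for (i) $\Rightarrow$ (ii) in Theorem 3.4, as Lemma 3.2 shows. Our proof of the converse uses it in (6) and (10). We have not determined whether it can be replaced by the conditions $\sum_n\alpha_n=\infty$ and $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ of [10].
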